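\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathcal{G}}

\title{\LARGE \bf Tight Efficiency Guarantees for High Occupancy Toll Lane Networks with Heterogeneous Travelers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of the benefit of congestion pricing can be guaranteed when High Occupancy Toll (HOT) lanes take at most a fraction $\rho$ of each road and trips on the ordinary lanes cannot be charged. We allow any network with fixed demand, divisible capacity, and latencies that are continuous nondecreasing functions of the flow-to-capacity ratio. Values of time and carpool disutilities are private. The authority knows their distribution, posts a price for each trip, and may pay rewards but may not run a deficit. The benchmark is the least social cost on undivided roads. For every bounded preference distribution, some design has an equilibrium that harms no traveler and realizes at least a fraction $\rho$ of the benchmark's saving. If preferences within each origin--destination population vary by at most a factor $H$, some design has an equilibrium within a factor $1+H(1-\rho)/\rho$ of the benchmark. Both guarantees are best possible. Without rewards no finite factor holds in general, and we find the exact factor for BPR latencies with a common value of time and no carpooling.
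\end{abstract}

\section{INTRODUCTION}
High Occupancy Toll (HOT) lanes are a compromise between congestion pricing and free roads. Part of the capacity is priced, carpools receive favorable terms, and everyone keeps a free alternative. Pulyassary, Yang, Zhang and Wu \cite{source} modeled this system on one highway segment, with uniformly distributed values of time and carpool disutilities. They characterized the equilibrium and searched numerically for good capacity allocations and tolls. Their work leaves open how much the compromise costs when it is designed well.

We answer this question in the worst case over networks, latency functions and preference distributions. As in \cite{source}, demand is fixed and capacity is divisible. As in their case study, the latency of a lane depends on its flow-to-capacity ratio. The authority may give HOT lanes at most a fraction $\rho$ of each road. We let it price each trip and spend its toll revenue on rewards for carpooling or taking a detour. It cannot observe individual preferences, charge a trip that stays on ordinary lanes, or run a deficit.

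Let $C^0$ be the social cost without HOT lanes or prices. Let $C^*$ be the least social cost on undivided roads, which no congestion pricing of those roads can beat. Each guarantee below asserts that some design has an equilibrium with the stated cost $C$; we do not claim that this equilibrium is unique. The matching lower bounds hold for all designs and all equilibria.
\begin{enumerate}
\item For every bounded preference distribution, one can achieve $C^0-C\ge\rho\,(C^0-C^*)$ while making no traveler worse off, payments included (Theorem \ref{thm:gain}).
\item If preferences within each origin--destination population vary by at most a factor $H$, one can achieve
\[C\le\Big(1+H\,\frac{1-\rho}{\rho}\Big)C^*\]
(Theorem \ref{thm:ratio}). The factor depends on neither the network, the latencies nor the carpool size, although $C^0/C^*$ can be arbitrarily large.
\item If routes are fixed, as on a multi-segment highway, and carpool disutilities are uniform as in \cite{source}, one can achieve the factor $(2-\rho)/\rho$ together with the first guarantee. Segment tolls and one carpool payment per population suffice (Theorem \ref{thm:corridor}).
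\end{enumerate}
All three constants are tight, and without rewards no finite factor holds even on one segment (Theorem \ref{thm:lower}). For Bureau of Public Roads (BPR) latencies with a common exponent, a common value of time and no carpooling, we also find the exact worst-case factor of tolls alone (Theorem \ref{thm:bpr}). We illustrate the first guarantee on California Interstate 880.

The main construction runs a scaled copy of the optimal traffic pattern on the HOT lanes. It moves the ordinary lanes from the optimal pattern toward the selfish one, until HOT access is valuable enough to pay for the rewards. We show that this can be done without the required rewards growing along the way, and that the efficiency lost is at most proportional to the revenue raised.

\emph{Related Literature}. The closest work is \cite{source} and its extension by Zhang, Yang and Wu \cite{zyw} to general densities and several segments. These papers characterize equilibria and optimize designs numerically. Pricing next to a free alternative is a classical second-best problem \cite{vnr}, studied on small networks with heterogeneous values of time \cite{sy} and with carpooling \cite{km}. We know of no earlier guarantee in terms of the priced share of capacity on general networks.

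Pareto-improving pricing has been obtained in bottleneck models through throughput effects \cite{hall} or carpooling \cite{os}, in two-mode networks under conditions on the value of time distribution \cite{lgy}, and in fully tolled networks with refunds \cite{gy}. Compensating users of the ordinary lanes from toll revenue is the idea of FAIR lanes \cite{fair}. Keeping the status quo available beside a market is the idea of dual-track reform \cite{lqr}, which also underlies Theorem \ref{thm:gain}.

In routing games, the price of anarchy is unbounded for general latencies and known exactly for polynomials \cite{rough}. Tolls on all links remove the excess travel time even with heterogeneous values of time \cite{fjm}. Other work limits the size of tolls and subsidies \cite{bss,fbm}, or sells priority with no limit on the priority share \cite{lsu}. Our scaled copy of the optimum follows the SCALE strategy of Stackelberg routing. There, control of a fraction $\rho$ of the \emph{travelers} guarantees the factor $1/\rho$ on parallel links \cite{stack}, but no finite factor on general networks \cite{bhs}. With $H=1$, Theorem \ref{thm:ratio} obtains $1/\rho$ on every network from a fraction $\rho$ of the \emph{capacity}.

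\section{Model}
Consider a network with a finite link set $E$. Each link $e$ has a continuous nondecreasing function $\ell_e:[0,\infty)\to[0,\infty)$. A lane with a share $s>0$ of the link's capacity and vehicle flow $x$ has \emph{load} $x/s$ and latency $\ell_e(x/s)$. The HOT lane has share $\rho_e$ and the ordinary lane has share $1-\rho_e$. A lane of share zero cannot be used. We fix a limit $\rho\in(0,1)$ on the HOT shares.

There are finitely many nonatomic populations $g$, each with an origin, a destination and a finite nonempty set of routes. A traveler's type $\theta=(\beta,\gamma)\in[0,\infty)^2$ consists of her value of time and her carpool disutility. Types in population $g$ follow a compactly supported measure $\mu_g$ of mass $D_g>0$. Atoms and correlation are allowed. Let $\bar\beta_g$ and $\bar\gamma_g$ be the largest values in the support. Preferences have \emph{spread at most $H$} if $\bar\beta_g\le H\beta$ and $\bar\gamma_g\le H\gamma$ throughout the support of each $\mu_g$. This does not restrict differences between populations.

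A \emph{plan} $a$ of population $g$ consists of a route and an occupancy $m_a\in\{1,A\}$, where $A\ge2$. Put $\kappa_a=1$ if $m_a=A$ and $\kappa_a=0$ otherwise. A traveler with plan $a$ contributes $1/m_a$ vehicles. A \emph{trip} $k$ is a plan together with a choice of lane on each link of its route. Its travel time $T_k$ is the sum of the latencies of those lanes. If it has price $\pi_k$ per traveler, its \emph{net cost} is
\[\beta T_k+\gamma\kappa_k+\pi_k.\]
A negative price is a reward. An \emph{assignment} splits each $\mu_g$ into measures $\mu_k$, one for each of its trips. The social cost and the net revenue are
\[C=\sum_k\int(\beta T_k+\gamma\kappa_k)\,d\mu_k,\qquad R=\sum_k\int\pi_k\,d\mu_k.\]
Thus $C+R$ is the travelers' total net cost.

\begin{definition}
A design consists of shares $\rho_e\in[0,\rho]$ and prices $\pi_k\in\mathbb R$ such that $\pi_k\le0$ whenever trip $k$ uses only ordinary lanes. An assignment is a Wardrop equilibrium if almost every traveler has a trip of least net cost. A \emph{feasible outcome} is a design together with a Wardrop equilibrium in which $R\ge0$.
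\end{definition}

Both benchmarks refer to the undivided network, where all $\rho_e=0$. A \emph{pattern} is a vector $\nu=(\nu_a)$ of nonnegative plan masses that sum to $D_g$ in each population. Write $x_e(\nu)$ for its vehicle flows, $T_a(\nu)$ for its travel times, and $t_g(\nu)$ for the shortest travel time of population $g$.

In the \emph{status quo} there are no prices, and everyone drives alone on a shortest route. Its travel times $t_g^0$ are unique \cite{bmw}, and its social cost is $C^0=\sum_g t^0_g\int\beta\,d\mu_g$. An outcome has \emph{no losers} if almost every traveler's net cost is at most $\beta t_g^0$.

The \emph{optimum} $C^*$ is the least social cost of an assignment on the undivided network. It is attained, because the assignments form a weakly compact set on which $C$ is continuous. Fix an optimal assignment, let $y$ be its pattern, and put $x^*=x(y)$. The \emph{detour} of plan $a$ is $\delta_a=T_a(y)-t_g(y)$. Define
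\begin{equation}\label{eq:Sbar}
\bar S=\sum_a y_a\big(\bar\beta_g\delta_a+\bar\gamma_g\kappa_a\big),
\end{equation}
where $g$ always denotes the population of $a$. This is the cost of the optimum's detours and carpools, valued at each population's highest rates. If the spread is at most $H$, then $\bar S\le HC^*$.

\section{Equilibrium construction and efficiency}

We build a connected family of equilibria and then select one that does not run a deficit. We use the following standard fact.

\medskip
\noindent(F) \emph{Let $Z$ be compact and connected, and $B$ compact and convex, both nonempty subsets of Euclidean spaces. Let $f$ be continuous on $Z\times B$ and concave in its second argument. Then the set of pairs $(z,\omega)$ with $\omega$ maximizing $f(z,\cdot)$ over $B$ is compact and connected.}
\medskip

Indeed, the set is closed, and its fiber over each $z$ is nonempty and convex. A partition into two nonempty closed sets cannot split a fiber, so it would project to such a partition of $Z$.

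Our first lemma finds prices that do not depend on types. It is a form of semi-discrete transport duality \cite{aha}. Consider a \emph{market} in which each population has finitely many options. Option $k$ has a given time $T_k$, a carpool indicator $\kappa_k$ and a usage vector $b_k\in\mathbb R^J$. The times and a target $n\in\mathbb R^J$ for total usage depend continuously on a parameter $z$. For $\omega\in\mathbb R^J$, charge $\omega\cdot b_k$ for option $k$, and put
\[N_g(\theta)=\min_k\{\beta T_k+\gamma\kappa_k+\omega\cdot b_k\},\qquad
\Psi(z,\omega)=\sum_g\int N_g\,d\mu_g-\omega\cdot n.\]
Fix a product $B$ of compact intervals. Let $\G$ be the set of pairs $(z,\omega)$ with $\omega$ maximizing the concave function $\Psi(z,\cdot)$ over $B$. It has a point over every $z$. By (F), its part over any compact connected set of parameters is connected.

\begin{lemma}\label{lem:market}
At every point of $\G$ there is a best-response assignment whose total usage $n'$ satisfies the following: $n'_j>n_j$ only if $\omega_j$ is at the top of its interval, and $n'_j<n_j$ only if $\omega_j$ is at the bottom. Moreover, a best-response assignment with usage $n$ has the least social cost, at the given times, among all assignments with usage $n$.
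\end{lemma}
\begin{proof}
Group the travelers by their set $K$ of best options, and let $M_K$ be the mass of each group. The usages of best-response assignments form the polytope $\mathcal U=\sum_K M_K\operatorname{conv}\{b_k:k\in K\}$. By dominated convergence, the derivative of $\Psi(z,\cdot)$ at $\omega$ in direction $v$ is $\min_{n'\in\mathcal U}v\cdot(n'-n)$. It is nonpositive for every $v\in B-\omega$. By the minimax theorem, a single $n'\in\mathcal U$ has $v\cdot(n'-n)\le0$ for all such $v$. This is the first claim.

All assignments with usage $n$ make the same total payment $\omega\cdot n$, and best responses minimize total net cost. This gives the second claim.
\end{proof}

Next we connect the optimum to the status quo. A straight line between the two patterns need not work, since its intermediate patterns can keep travelers on routes that have become very slow. We instead let travelers leave their routes as an artificial incentive to stay is withdrawn.

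\begin{lemma}\label{lem:bridge}
There is a compact connected set $Z$ of patterns that contains $y$ and a status quo pattern $\nu^0$, such that every $\nu\in Z$ satisfies
\[\sum_a\nu_a\Big(\bar\beta_g\big(T_a(\nu)-t_g(\nu)\big)+\bar\gamma_g\kappa_a\Big)\le\bar S.\]
\end{lemma}
\begin{proof}
For $(s,\varphi)\in[0,1]^2$, define an auxiliary routing game on the undivided network. Each plan $a$, with route $P_a$, gives rise to two classes. One has mass $\varphi y_a$ and occupancy $m_a$. The other has mass $(1-\varphi)y_a$ and drives alone. Members of these classes choose only a route. They minimize travel time, less a bonus $s\delta_a$ for choosing $P_a$.

Describe a profile by the fraction of each class on each route. Since occupancies are fixed, the equilibria are the minimizers of the convex potential
\[\sum_e\int_0^{x_e}\ell_e(u)\,du-s\sum_a\delta_aV_a,\]
where $V_a$ is the vehicle flow that the two classes of $a$ send along $P_a$. By (F), the equilibria over all $(s,\varphi)$ form a compact connected set. Let $Z$ be the set of their patterns, which is a continuous image of it.

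At $(1,1)$, it is an equilibrium for everyone to stay on $P_a$, because $T_a(y)-\delta_a=t_g(y)$. Hence $y\in Z$. At $(0,0)$, every equilibrium is a status quo. In any equilibrium, a member of a class of $a$ travels at most $s\delta_a\le\delta_a$ longer than the shortest time, and she carpools only if $\kappa_a=1$. Summing over classes gives the inequality.
\end{proof}

We now define a market with parameter $(\nu,r)\in Z\times[0,\rho]$. Each plan $a$ gives two options:
\begin{itemize}
\item[-] travel entirely on HOT lanes, with time $T_a(y)$ and target mass $ry_a$;
\item[-] travel entirely on ordinary lanes, with time $T_a(\nu)$ and target mass $(1-r)\nu_a$.
\end{itemize}
The usage vectors are unit vectors, one for each option. Each price ranges over $[0,M]$, where $M$ exceeds every possible value of $\beta T_k+\gamma\kappa_k$.

At each point of $\G$, add a constant to all prices of population $g$ so that
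\begin{equation}\label{eq:norm}
\max_{\theta\in\operatorname{supp}\mu_g}\big(N_g(\theta)-\beta t_g(\nu)\big)=0.
\end{equation}
This does not change best responses, and the constant varies continuously on $\G$. Call the resulting prices $q_a$ for the HOT options and $p_a$ for the ordinary options. Define the continuous functions
\[W=\sum_a y_aq_a,\qquad S=-\sum_a\nu_ap_a.\]

\begin{lemma}\label{lem:family}
Every point of $\G$ yields a design with all $\rho_e=r$, and a Wardrop equilibrium of that design, with the following properties.
\begin{enumerate}
\item[(a)] $R=rW-(1-r)S$ and $C+R\le C^*+W$.
\item[(b)] If $\nu=\nu^0$, then $S=0$, there are no losers, and $C\le rC^*+(1-r)C^0$, with equality when $r=0$.
\item[(c)] If $\nu=y$, then $C\le C^*$.
\item[(d)] $S\le\bar S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the assignment of Lemma \ref{lem:market}. If one option exceeded its target, another option of the same population would fall short. Their prices would differ by $M$, so nobody would choose the first. Hence all targets are met.

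With HOT share $r$, the ordinary lane of link $e$ has load $x_e(\nu)$. If $r>0$, the HOT lane has load $x_e^*$. The times assumed in the market are therefore the true times.

Suppose that $\nu_a>0$. Some type in the support chooses the ordinary option $a$, so \eqref{eq:norm} gives $\beta T_a(\nu)+\gamma\kappa_a+p_a\le\beta t_g(\nu)$. Thus $p_a\le0$. Give the ordinary trips with $\nu_a=0$ the price zero. They then cost at least $\beta t_g(\nu)\ge N_g(\theta)$, so nobody gains by taking them. Give a prohibitive price to trips that mix the two kinds of lane. We obtain a design and an equilibrium.

The formula for $R$ follows from the targets. For every plan $a$,
\[N_g(\theta)\le\beta T_a(y)+\gamma\kappa_a+q_a.\]
Integrating this against the optimal assignment gives $C+R\le C^*+W$, which proves (a).

A type that attains the maximum in \eqref{eq:norm} satisfies $\beta t_g(\nu)\le\beta T_a(\nu)+\gamma\kappa_a+p_a$ for every $a$. Therefore
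\begin{equation}\label{eq:reward}
-p_a\le\bar\beta_g\big(T_a(\nu)-t_g(\nu)\big)+\bar\gamma_g\kappa_a,
\end{equation}
and Lemma \ref{lem:bridge} gives (d).

Let $\nu=\nu^0$. The right side of \eqref{eq:reward} vanishes whenever $\nu_a>0$, so $S=0$. By \eqref{eq:norm} there are no losers. One way to meet the targets is to put $r$ times the optimal assignment on the HOT lanes and $1-r$ times the status quo on the ordinary lanes. This costs $rC^*+(1-r)C^0$, and by Lemma \ref{lem:market} the equilibrium costs no more. At $r=0$ it is the status quo. This proves (b). Using the optimal assignment on both kinds of lane proves (c).
\end{proof}

\begin{theorem}\label{thm:gain}
Every instance has a feasible outcome with no losers and
\[C^0-C\ \ge\ \rho\,(C^0-C^*).\]
\end{theorem}
\begin{proof}
Consider the connected part of $\G$ over $\{\nu^0\}\times[0,\rho]$. There $R=rW$, and there are no losers. Choose a point with $r=\rho$. If $W\ge0$ at that point, its outcome is feasible and (b) gives the bound.

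Suppose instead that $W<0$ there. At a point with $r=0$, (a) and (b) give $W\ge C^0-C^*\ge0$. By connectedness, some point has $W=0$. Its outcome has $R=0$, and (a) gives $C\le C^*$.
\end{proof}

The proof gives an alternative. Either the full share $\rho$ pays for itself, or a share of at most $\rho$ breaks even and matches or beats optimal congestion pricing.

Dividing the road is essential here. Take one undivided segment, with types uniform on $[0,\bar\beta]\times[0,\bar\gamma]$ as in \cite{source}, and allow any solo price $\pi_1$ and carpool price $\pi_A$. If $\pi_1>0$, protecting the types near $(0,\bar\gamma)$ requires $\pi_A\le-\bar\gamma$. Then everyone carpools and there is a deficit. If $\pi_1\le0$, any carpooling requires $\pi_A<\pi_1$, which again gives a deficit. So on the undivided road nothing can be saved without losers or a deficit.

Theorem \ref{thm:gain} leaves the ordinary lanes as slow as they were, so its cost can be far above $C^*$. The next theorem spends revenue on improving the traffic pattern on those lanes too.

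\begin{theorem}\label{thm:ratio}
Every instance has a feasible outcome with
\[C\le C^*+\frac{1-\rho}{\rho}\,\bar S.\]
In particular, if preferences have spread at most $H$, then $C\le\big(1+H\frac{1-\rho}{\rho}\big)C^*$.
\end{theorem}
\begin{proof}
Choose a point of $\G$ over $(\nu^0,\rho)$ and a point over $(y,\rho)$. If $R<0$ at the first, then $W<0$ there, and the preceding proof gives a feasible outcome with $C\le C^*$. If $R\ge0$ at the second, then (c) gives such an outcome.

Otherwise $R\ge0$ at the first point and $R<0$ at the second. The part of $\G$ over $Z\times\{\rho\}$ is connected, and $R$ is continuous by (a). Hence some point of it has $R=0$. At that point, (a) and (d) give
\[C\le C^*+W=C^*+\frac{1-\rho}{\rho}\,S\le C^*+\frac{1-\rho}{\rho}\,\bar S.\qedhere\]
\end{proof}

The uniform distribution of \cite{source} has infinite spread. When routes are fixed, a different market gives a sharper bound that covers it. Let $\sigma_g^*$ be the mass of carpoolers of population $g$ in the optimum. Let $\gamma_g^*$ be the least nonnegative number such that a mass of at least $\sigma_g^*$ has disutility at most $\gamma_g^*$. Put
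\[S^*=\sum_g\gamma_g^*\sigma_g^*.\]
This is what it would cost to recruit those carpoolers with posted rewards alone.

\begin{theorem}\label{thm:corridor}
Suppose that each population has one route. There is a feasible outcome with no losers and
\[C\le C^*+(1-\rho)\min\Big\{C^0-C^*,\ \frac{S^*}{\rho}\Big\}.\]
Its prices consist of a toll $\tau_e\ge0$ per HOT vehicle, shared by the occupants, and a payment $w_g$ to each carpooler. A negative $w_g$ is waived on trips that use only ordinary lanes. If the carpool disutility in each population is uniform on $[0,\bar\gamma_g]$, then $C\le\frac{2-\rho}{\rho}\,C^*$.
\end{theorem}
\begin{proof}
Let $x^0\ge x^*$ be the vehicle flows when everyone drives alone. For $(\varphi,r)\in[0,1]\times[0,\rho]$, put $s=r+(1-r)\varphi$. Consider the market whose options are all trips, with HOT latencies $\ell_e(x_e^*)$ and ordinary latencies $\ell_e(\varphi x_e^*+(1-\varphi)x_e^0)$. The targets are $rx_e^*$ HOT vehicles on link $e$, priced at $\tau_e\in[0,M]$, and $s\sigma_g^*$ carpoolers in population $g$, priced at $-w_g\in[-M',M']$. Choose
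\[M>A\max_g\bar\beta_g\cdot\max_e\ell_e(x_e^0),\qquad M'>\max_g\bar\gamma_g+M|E|.\]

Take the assignment of Lemma \ref{lem:market}. Everyone in $g$ carpools if $w_g=M'$, and nobody does if $w_g=-M'$. So the carpool targets are met, and link $e$ carries $sx_e^*+(1-s)x_e^0$ vehicles. Nobody uses a HOT lane with $\tau_e=M$, so no HOT target is exceeded. If one is not reached, that lane is free and no slower than the ordinary lane. We then move travelers into it until the target is reached, which preserves best responses.

The ordinary lane now carries $(1-r)(\varphi x_e^*+(1-\varphi)x_e^0)$ vehicles, so the assumed times are the true times for HOT share $r$. If $w_g<0$, nobody in $g$ carpools entirely on ordinary lanes. After the waiver that trip is still no better than driving alone. We thus have a design and an equilibrium. There are no losers, because driving alone on the ordinary lanes is free and no slower than in the status quo.

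Put
\[W=\sum_e\tau_ex_e^*-\sum_gw_g\sigma_g^*,\qquad S=\varphi\sum_gw_g\sigma_g^*.\]
The targets give $R=rW-(1-r)S$. Comparing each traveler's trip with her optimal plan on the HOT lanes gives $C+R\le C^*+W$. So (a) of Lemma \ref{lem:family} holds. The comparison assignments in its proof give (b) at $\varphi=0$ and (c) at $\varphi=1$.

Now let $\varphi<1$, so that $s<1$. If $\sigma_g^*>0$ and $w_g>\gamma_g^*$, every traveler with $\gamma\le\gamma_g^*$ strictly prefers to carpool. These travelers have mass at least $\sigma_g^*>s\sigma_g^*$, which is impossible. Hence $S\le S^*$.

The proofs of Theorems \ref{thm:gain} and \ref{thm:ratio} now apply, with $S^*$ in place of $\bar S$. (If the point with $R=0$ has $\varphi=1$, use (c).) The cheaper of the two resulting outcomes satisfies both bounds. For uniform disutilities, the carpoolers of population $g$ in the optimum have total disutility at least $\gamma_g^*\sigma_g^*/2$. Thus $S^*\le2C^*$, which gives the last claim.
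\end{proof}

\section{Limits of HOT lane design}

We now show that no design improves on these constants, even if it may create losers and use different shares on different links.

\begin{theorem}\label{thm:lower}
Fix $\rho\in(0,1)$, $A\ge2$, $H\ge1$ and $\varepsilon>0$. Each of the following holds in some instance with $\beta=1$ for all travelers and $C^*>0$.
\begin{enumerate}
\item[(i)] On two parallel links, $C^0>C^*$ and every feasible outcome has $C^0-C\le(\rho+\varepsilon)(C^0-C^*)$.
\item[(ii)] On one link with spread at most $H$, every feasible outcome has $C\ge\big(1+H\frac{1-\rho}{\rho}-\varepsilon\big)C^*$.
\item[(iii)] On one link with $\gamma$ uniform on $[0,1]$, every feasible outcome has $C\ge\big(\frac{2-\rho}{\rho}-\varepsilon\big)C^*$.
\item[(iv)] On one link with identical travelers, every feasible outcome with nonnegative prices has $C\ge C^*/\varepsilon$.
\end{enumerate}
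\end{theorem}
\begin{proof}
(i) Take $\ell_1(u)=u$, $\ell_2=1$, $\gamma=1$ and demand $D\ge\max\{1,1/\varepsilon\}$. Then $C^0=D$. Only solo drivers on link 1 can have a cost below 1 before payments. On a lane of share $s$ and load $u$, they save at most $su(1-u)^+\le s/4$ in total. Hence every outcome has $C\ge D-1/4$, and $C^*=D-1/4$.

In a feasible outcome, let $u$ be the ordinary load on link 1. Every net cost is at most $u$, so $D-1/4\le C\le C+R\le Du$. Thus $1-u\le1/(4D)$, and the total saving is at most $\rho/4+1/(4D)$.

(ii)--(iv) Fix $\sigma\in(0,1)$. Take $\ell(u)=L(u-1)^+$ and demand $D=1+\sigma(1-1/A)$. For $0<q\le D$, let $\gamma(q)$ be the least number such that a mass of at least $q$ has disutility at most $\gamma(q)$. This function is left-continuous. Put $K(q)=\int_0^q\gamma(v)\,dv$. A mass $\sigma$ of carpoolers removes all delay, so $C^*\le K(\sigma)$.

Let $L\to\infty$ and take any sequence of feasible outcomes. To bound $\liminf C$ from below, we may assume that $C$ is bounded. If an outcome has a mass $\sigma'$ of carpoolers, its vehicle flow is $x=1+(\sigma-\sigma')(1-1/A)$. Convexity of $u\ell(u)$ gives $C\ge x\ell(x)\ge L(x-1)^+$. Therefore $q:=\min\{\sigma,\sigma'\}$ tends to $\sigma$.

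Let $t$ be the ordinary latency, and let $c$ be the least sum of time and price over carpool trips. Every net cost is at most $t$. The essential supremum of the carpoolers' disutilities is at least $\gamma(q)$, so
\begin{equation}\label{eq:marginal}
c+\gamma(q)\le t.
\end{equation}
Bound the net cost by $c+\gamma$ for the mass $q$ of travelers with the lowest disutilities, and by $t$ for the others. This gives
\[C\le C+R\le Dt-q\gamma(q)+K(q).\]
If $t>0$, the ordinary lane carries at least $1-\rho$ travelers. So in all cases
\begin{equation}\label{eq:waste}
C\ge K(q)+(1-\rho)t.
\end{equation}
These two bounds give $(D-1+\rho)t\ge q\gamma(q)$. Since $D-1\le\sigma$,
\[\liminf_{L\to\infty}\frac{C}{C^*}\ \ge\ 1+\frac{1-\rho}{\rho+\sigma}\cdot\frac{\sigma\gamma(\sigma)}{K(\sigma)}.\]

For (ii), give disutility 1 to a mass $\sigma-\sigma^2$ and disutility $H$ to everyone else. The last fraction then tends to $H$ as $\sigma\to0$. For (iii), it equals 2. For (iv), let $\gamma=1$ for everyone. Nonnegative prices give $c\ge0$, so \eqref{eq:marginal} and \eqref{eq:waste} give $C\ge1-\rho$, whereas $C^*\le\sigma$. In each case, choose $\sigma$ small and then $L$ large.
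\end{proof}

Part (iv) covers designs that use only a capacity share and a toll, as in \cite{source}, and it uses steep latencies. For BPR latencies $\ell_e(u)=f_e+\alpha_eu^d$, with $f_e,\alpha_e\ge0$ and a common exponent $d\ge1$, we can find the exact power of tolls alone over route choice. Put
\[\lambda_0=(d+1)^{-1/d},\qquad c_d=\frac{d\lambda_0}{d+1}=\max_{v\ge0}\,v(1-v^d),\]
\[h(\lambda)=(1-\rho)d+\rho\lambda\big((d+1)\lambda^d-1\big),\qquad
I=\int_{\lambda_0}^1\frac{\rho d}{h(\lambda)}\,\mathrm d\lambda.\]

\begin{theorem}\label{thm:bpr}
Consider all networks with BPR latencies of exponent $d$, $\beta=1$ for all travelers, no carpooling and $C^*>0$. Let $\underline C$ be the infimum of the social cost over feasible outcomes with nonnegative prices. Then
\[\sup\frac{\underline C}{C^*}=\frac1{1-c_d\exp(-I)}.\]
Link tolls and shares $\rho_e=\rho$ suffice for the upper bound.
\end{theorem}
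\begin{proof}
\emph{Upper bound.} For $\lambda\in[\lambda_0,1]$, put $s=1-\rho+\rho\lambda$. Define
\[\Phi(\lambda)=\min_x\sum_e\Big(f_ex_e+\frac{\alpha_ex_e^{d+1}}{(d+1)s^d}\Big),\]
where $x$ ranges over link flows that meet the demand. For a minimizer $x$, put $u_e=x_e/s$ and $U=\sum_e\alpha_eu_e^{d+1}$. By strict convexity on the links with $\alpha_e>0$, the value $U$ is unique and continuous in $\lambda$. We have $\Phi=f\cdot x+sU/(d+1)$, and the envelope theorem gives $\Phi'=-\rho dU/(d+1)$.

Give the ordinary lane load $u_e$, and give the HOT lane load $\lambda u_e$ and toll $\alpha_eu_e^d(1-\lambda^d)$. Both lanes then cost $\ell_e(u_e)$. By optimality of $x$, the used routes are shortest for these costs. So this is an equilibrium, with social cost
\[C(\lambda)=f\cdot x+(1-\rho+\rho\lambda^{d+1})U=\Phi+\frac{hU}{d+1}.\]
Put $\widehat C=\min_\lambda C(\lambda)$ and $Y=\widehat C-\Phi$. Then $Y\le hU/(d+1)$, so $Y'\ge(\rho d/h)Y$. Integrating gives $Y(\lambda_0)\le\exp(-I)\,Y(1)$. Also $\Phi(1)\ge C(1)/(d+1)$, so $Y(1)\le\widehat C\,d/(d+1)$.

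Now take $\lambda=\lambda_0$, where $h=(1-\rho)d$ and $s-\lambda_0=(1-\rho)(1-\lambda_0)$. The definition of $c_d$ gives the standard inequality $x_e^*\ell_e(x_e^*)\ge x_e^*\ell_e(u_e)-c_d\alpha_eu_e^{d+1}$ (see \cite{css}). Since $x$ uses shortest routes for the costs $\ell_e(u_e)$,
\begin{align*}
C^*&\ge\sum_ex_e\ell_e(u_e)-c_dU=\Phi+(1-\lambda_0)\frac{hU}{d+1}\\
&\ge\widehat C-\lambda_0Y(\lambda_0)\ge\big(1-c_d\exp(-I)\big)\widehat C.
\end{align*}

\emph{Lower bound.} Define $u(\lambda)$ on $[\lambda_0,1]$ by
\[u(\lambda_0)=1,\qquad \frac{u'}{u}=-\frac{\rho\big((d+1)\lambda^d-1\big)}{h},\]
and put $x(\lambda)=su(\lambda)$. Then $u$ decreases. Also $x$ strictly increases, because $x'/x=\rho(1-\rho)(d+1)(1-\lambda^d)/(sh)$. Let $X=x(1)=u(1)$. The logarithmic derivative of $hu^{d+1}$ is $\rho d/h$, so $X^{d+1}=(1-\rho)\exp(I)$.

Index the travelers by $\xi\in[0,X]$. They share one link with latency $v\mapsto v^d$. Traveler $\xi$ also has an alternative route of constant latency $\eta(\xi)$, where $\eta=1$ on $[0,x(\lambda_0)]$ and $\eta(x(\lambda))=u(\lambda)^d$. The function $\eta$ is continuous and nonincreasing. Put
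\[F(\lambda)=(1-\rho+\rho\lambda^{d+1})\,u(\lambda)^{d+1}+\int_{x(\lambda)}^X\eta.\]
Then $F'=u^{d+1}\big[\rho((d+1)\lambda^d-1)+hu'/u\big]=0$, so $F\equiv X^{d+1}$. Sending the travelers in $[0,\lambda_0]$ along the undivided link shows that
\[C^*\le F(\lambda_0)-(1-\rho)c_d=X^{d+1}\big(1-c_d\exp(-I)\big).\]

It remains to show that every outcome with nonnegative prices has $C\ge X^{d+1}$. Let $x$ be its flow on the shared link. If $x=X$, this follows from Jensen's inequality. Suppose that $x<X$. Every traveler whose alternative is slower than the ordinary lane uses the shared link. So the ordinary load is at least $\hat u:=\eta(x)^{1/d}$, and $\hat u\ge X>x$. The ordinary lane has share at least $1-\rho$. By convexity, the total time on the link is least when exactly that share has load $\hat u$ and the rest has load $\hat v=(x-(1-\rho)\hat u)/\rho\ge0$. Hence
\[C\ge(1-\rho)\hat u^{d+1}+\rho\hat v^{d+1}+\int_x^X\eta.\]
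If $x=x(\lambda)$, the right side is $F(\lambda)$. If $x<x(\lambda_0)$, it is $F(\lambda_0)+\rho\big(c_d-\hat v(1-\hat v^d)\big)\ge F(\lambda_0)$.

To obtain finitely many populations, round $\eta$ up to a multiple of $\varepsilon$. The lower bound on $C$ remains valid, and the upper bound on $C^*$ rises by at most $\varepsilon X$. Let $\varepsilon\to0$.
\end{proof}

As $\rho\to0$, the factor tends to the classical price of anarchy $1/(1-c_d)$ \cite{rough}. For $d=4$ it falls from about $2.15$ to $1.94$ at $\rho=1/4$ and $1.71$ at $\rho=1/2$.

\section{Design of HOT on California I-880}
We illustrate Theorem \ref{thm:gain} with the parameters reported in \cite{source}. Demand is 115 per minute, capacity is 140 vehicles per minute, the free-flow time is 22 minutes, and $A=2.5$. Types are uniform, with $\bar\beta=\$1.5$ per minute and $\bar\gamma=\$8$. We use the usual BPR form $22\,[1+0.15(u/140)^4]$; the formula printed in \cite{source} places the coefficient inside the power. The figures below are rounded and are not used in any proof.

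On the undivided road, the optimum has a fraction $\sigma\approx0.221$ of travelers carpooling. It shortens the trip by $0.651$ minutes and saves $\$0.294$ per traveler. The value of this time saving is uniform on $[0,V]$, with $V\approx\$0.977$. At $r=\rho$, the HOT prices $q_1$ for solo drivers and $q_A$ for carpoolers solve
\begin{align*}
\Big(1-\frac{q_1}{V}\Big)\Big(1-\frac{q_1-q_A}{8}\Big)&=\rho(1-\sigma),\\
\frac1{8V}\int_0^V\big(\min\{v,q_1\}-q_A\big)^+dv&=\rho\sigma.
\end{align*}

\begin{center}
\begin{tabular}{ccccc}
HOT lanes & $q_1$ & $q_A$ & $R$ per traveler & $(C^0-C)/(C^0-C^*)$\\ \hline
1 of 4 & \$0.77 & \$0.02 & \$0.15 & 0.65\\
2 of 4 & \$0.54 & $-$\$0.49 & \$0.16 & 1.04
\end{tabular}
\end{center}

In both cases the ordinary lanes are free and keep their status quo speed. With two HOT lanes the design beats optimal pricing of the undivided road, because it also sorts travelers by value of time.

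\section{Concluding remarks}
With fixed demand, divisible capacity and self-financed rewards, a share $\rho$ of each road guarantees a share $\rho$ of the saving from congestion pricing, with no losers. It also guarantees a cost within $1+H(1-\rho)/\rho$ of the undivided optimum when preferences have spread at most $H$. Neither constant can be improved. Our designs use the preference distributions and select one equilibrium. Natural next questions are whether the same guarantees can hold in every equilibrium, and whether the factor $(2-\rho)/\rho$ for uniform preferences extends to networks with route choice.

\begin{thebibliography}{99}
\bibitem{source} H. Pulyassary, R. Yang, Z. Zhang and M. Wu. Capacity allocation and pricing of high occupancy toll lane systems with heterogeneous travelers. arXiv:2304.09234, 2023.
\bibitem{zyw} Z. Zhang, R. Yang and M. Wu. Designing high-occupancy toll lanes: a game-theoretic analysis. arXiv:2408.01413, 2024.
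\bibitem{vnr} E. Verhoef, P. Nijkamp and P. Rietveld. Second-best congestion pricing: the case of an untolled alternative. \emph{Journal of Urban Economics}, 1996.
\bibitem{sy} K. Small and J. Yan. The value of ``value pricing'' of roads: second-best pricing and product differentiation. \emph{Journal of Urban Economics}, 2001.
\bibitem{km} H. Konishi and S. Mun. Carpooling and congestion pricing: HOV and HOT lanes. \emph{Regional Science and Urban Economics}, 2010.
\bibitem{hall} J. Hall. Pareto improvements from Lexus lanes: the effects of pricing a portion of the lanes on congested highways. \emph{Journal of Public Economics}, 2018.
\bibitem{os} M. Ostrovsky and M. Schwarz. Congestion pricing, carpooling, and commuter welfare. Working paper, 2025.
\bibitem{lgy} Y. Liu, X. Guo and H. Yang. Pareto-improving and revenue-neutral congestion pricing schemes in two-mode traffic networks. \emph{Netnomics}, 2009.
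\bibitem{gy} X. Guo and H. Yang. Pareto-improving congestion pricing and revenue refunding with multiple user classes. \emph{Transportation Research Part B}, 2010.
\bibitem{fair} P. DeCorla-Souza. FAIR lanes: a new approach to manage traffic in congested freeway corridors. \emph{ITS Quarterly}, 2000.
\bibitem{lqr} L. Lau, Y. Qian and G. Roland. Reform without losers: an interpretation of China's dual-track approach to transition. \emph{Journal of Political Economy}, 2000.
\bibitem{rough} T. Roughgarden. The price of anarchy is independent of the network topology. \emph{Journal of Computer and System Sciences}, 2003.
\bibitem{fjm} L. Fleischer, K. Jain and M. Mahdian. Tolls for heterogeneous selfish users in multicommodity networks and generalized congestion games. In \emph{FOCS}, 2004.
\bibitem{bss} V. Bonifaci, M. Salek and G. Sch\"afer. Efficiency of restricted tolls in non-atomic network routing games. In \emph{SAGT}, 2011.
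\bibitem{fbm} B. Ferguson, P. Brown and J. Marden. The effectiveness of subsidies and tolls in congestion games. arXiv:2102.09655, 2021.
\bibitem{lsu} Y. Li, A. Skopalik and M. Uetz. Selfish routing games with priority lanes. arXiv:2602.06598, 2026.
\bibitem{stack} T. Roughgarden. Stackelberg scheduling strategies. \emph{SIAM Journal on Computing}, 2004.
\bibitem{bhs} V. Bonifaci, T. Harks and G. Sch\"afer. Stackelberg routing in arbitrary networks. \emph{Mathematics of Operations Research}, 2010.
\bibitem{bmw} M. Beckmann, C. McGuire and C. Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.
\bibitem{aha} F. Aurenhammer, F. Hoffmann and B. Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica}, 1998.
\bibitem{css} J. Correa, A. Schulz and N. Stier-Moses. Selfish routing in capacitated networks. \emph{Mathematics of Operations Research}, 2004.
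\end{thebibliography}

\end{document}
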